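\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\Cov}{Cov}

\title{Tied Scores behind the Message-Selection Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Circuit-Guided Deliberation (CGD) uses a pairwise logistic loss to learn which messages a language-model agent should read.
Meng, Yu, Tang, and Li bound its loss in expected task utility by a covariance term, a training term, and an activation-replacement term.
We give a short proof of this bound that needs no auxiliary lemma.
By convexity, the worst case is a tie between the scores of the optimal and the selected message combination.
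At a tie, the slope of the loss is, in every outcome, their utility difference times a positive weight.
Taking expectations gives the bound, with the constant $4$ lowered to $3$.
A separate refinement removes the number of combinations from the training term, where the best constant is $\sqrt2$.
\end{abstract}

\section{Introduction}

An agent that receives several messages may answer better by reading only some of them.
CGD scores each combination of messages and delivers the one with the highest score \citep{meng2026}.
However, the pairwise loss used to train these scores need not favor the most useful combination when task utilities are dependent.
The main theorem of \citet[Theorem~2]{meng2026} bounds the utility that can be lost.

Their proof, the only one we know, averages over outcomes first.
It then compares two gradient coordinates through disagreement probabilities, converts these probabilities to covariances, and absorbs the copies of the utility gap that the conversion creates.
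A further estimate transfers the covariances to the activation-replacement runs.
We therefore ask:

\medskip
\noindent\textit{Can the guarantee be read directly from the loss of a single outcome?}
\medskip

It can, once two of the scores are tied. This note makes two contributions.
\begin{itemize}
\item We prove the full theorem, with a slightly better constant, from one identity for the slope of the loss at a tie (Theorem~\ref{thm:main}). The complete proof is Appendix~\ref{app:main}.
\item We replace the factor $\sqrt{|\cS|}$ in the training term by the optimal $\sqrt2$, where $\cS$ is the set of combinations (Theorem~\ref{thm:sharp}). The short proof does not rely on this refinement.
\end{itemize}

\section{Related Work}

\paragraph{Message selection.}
The setting and the guarantee are due to \citet{meng2026}.
From their proof we keep the idea of raising the optimal score while lowering the selected one, and the curvature bound $|\cS|/2$ in that direction.
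They also use the monotonicity of the logistic slope, when comparing averaged pair terms.

\paragraph{Pairwise losses.}
The loss is that of \citet{burges2005}.
Convex pairwise losses can be inconsistent \citep{duchi2010,gao2011}, while univariate losses are consistent for multilabel ranking \citep{dembczynski2012}.
Positive results for pairwise losses cover order-preserving losses \citep{zhang2004,calauzenes2013} and independent labels \citep{gao2012}.

\paragraph{Proof techniques.}
Bounding a slope by the excess loss is the standard descent argument \citep{nesterov2004}, and two-score perturbations appear in multiclass consistency bounds \citep{mao2023}.
Our reduction to a tie parallels the reduction to zero margin for convex binary losses \citep{bartlett2006}.
The refinement bounds logistic curvature by logistic slope, in the spirit of \citet{bach2010}.
No result from these works is assumed below.

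\section{Circuit-Guided Deliberation}
\label{sec:setup}

We recall the setting of \citet{meng2026} in shorter notation, and then describe the idea of the proof.

\subsection{Utilities and Scores}

Let $\cS$ be the set of message combinations, including $\varnothing$, and let $n=|\cS|\ge2$.
The receiver answers $q_k$ after reading $k\in\cS$, and answers $q_k^{\rm act}$ in the corresponding activation-replacement run.
Both answers are graded by the same rule $u$, which gives binary utilities
\[
u_k=u(q_k)\in\{0,1\},\qquad v_k=u(q_k^{\rm act})\in\{0,1\}.
\]
Their joint distribution $\mathcal P$ is arbitrary, and all expectations refer to it.
The gain of $k$ is $V(k)=u_k-u_\varnothing$.

The learned scores $S(k)$ are fixed real numbers.
Put $f(z)=\log(1+e^z)$ and $\sigma=f'$, so that $\sigma(-z)=1-\sigma(z)$ and $0<f''=\sigma(1-\sigma)\le1/4$.
CGD charges $(V(i)-V(j))\,f(S(j)-S(i))$ for each pair with $V(i)>V(j)$.
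As the utilities are binary, its expected loss is
\begin{equation}
\cL(S)=\E\Big[\sum_{i,j\in\cS}u_i(1-u_j)\,f\big(S(j)-S(i)\big)\Big].
\label{eq:loss}
\end{equation}
Let $\cL^\star$ be its infimum over all real scores.
Only score differences matter, so we may ignore the normalization $S(\varnothing)=0$.

Let $a$ maximize $\E u_k$ and let $b$ maximize $S(k)$, with any choice among maximizers.
These are the optimal combination $\mathcal A^\star$ and the selected combination $\widehat{\mathcal A}$ of \citet{meng2026}.
We write $\cR=\cS\setminus\{a,b\}$ and
\[
\delta=\E[V(a)-V(b)]\ge0,\qquad
c_k=\max\{0,\Cov(v_b-v_a,v_k)\},\qquad
\varepsilon=\max_{k\in\cS}\Pr(q_k^{\rm act}\ne q_k).
\]

\subsection{Key Observations}

\paragraph{A tie is the worst case.}
Suppose we raise $S(a)$ and lower $S(b)$ by the same amount.
By convexity, this helps less the higher $S(a)$ already is.
Since $S(a)\le S(b)$, it suffices to consider $S(a)=S(b)$.

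\paragraph{At a tie, the slope factors.}
If $a$ and $b$ both succeed or both fail, the two moves cancel to first order.
Otherwise, every other combination $k$ is compared with exactly one of them, and the size of its contribution depends on the outcome only through $u_k$.
The slope is therefore $-(u_a-u_b)W$, where $W\ge1$ is an affine function of the other utilities.

\section{Message-Selection Guarantees}

Averaging this slope gives the guarantee.

\begin{theorem}[Expected task-utility difference]
\label{thm:main}
For every $n\ge2$, every joint distribution $\mathcal P$, and all finite scores,
\[
\delta\le\sum_{k\in\cR}c_k+\sqrt{n\,(\cL(S)-\cL^\star)}+3(n-2)\varepsilon .
\]
\end{theorem}

Appendix~\ref{app:main} contains the proof.
Theorem~2 of \citet{meng2026} is this statement with $4$ in place of $3$, so it follows at once.

With $m$ candidate messages, $n=2^m$.
The next theorem removes this exponential factor from the training term.

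\begin{theorem}[Sharp training term]
\label{thm:sharp}
Under the same assumptions,
\[
\delta\le\sum_{k\in\cR}c_k+\sqrt{2\,(\cL(S)-\cL^\star)}+3(n-2)\varepsilon .
\]
For no $n\ge2$ can the constant $2$ under the square root be decreased.
\end{theorem}

Appendix~\ref{app:sharp} contains the proof.
In particular, suppose that replacement preserves answers and that distinct combinations have equal covariances.
Then an excess loss of $\eta^2/2$ guarantees a utility gap of at most $\eta$, however many messages are available.

\section{Conclusion}

CGD's guarantee follows from tying two scores and differentiating the loss before averaging.
The same reduction gives the optimal constant in the training term.

\section*{AI use statement}
This note was written by an AI system. Its proofs have not been checked by a proof assistant.

\appendix

\section{Notations}

\begin{center}
\begin{tabular}{lll}
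\toprule
Here & In \citet{meng2026} & Meaning\\
\midrule
$a,\ b$ & $\mathcal A^\star,\ \widehat{\mathcal A}$ & Optimal and selected combinations\\
$k\in\cR$ & $\mathcal B$ & Any other combination\\
$u_k,\ v_k$ & $u(q_{\mathcal B}),\ u^{\rm act}_{\mathcal B}$ & Utility with the messages and under replacement\\
$\delta$ & $\E_{\mathcal P}[V(\mathcal A^\star)-V(\widehat{\mathcal A})]$ & Expected utility gap\\
$\varepsilon$ & $\max_{\mathcal A}\Pr_{\mathcal P}(q^{\rm act}_{\mathcal A}\ne q_{\mathcal A})$ & Largest probability of a changed answer\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}

Both bounds are trivial if $a=b$, so we assume $a\ne b$.
Put $D=u_a-u_b\in\{-1,0,1\}$, so that $\E D=\delta$.

\subsection{Expected Task-Utility Difference}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an outcome.
Let $\Lambda(t)$ be the sum in Eq.~\eqref{eq:loss} after raising $S(a)$ by $t$ and lowering $S(b)$ by $t$.
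Each term involving $a$ is a convex function of $S(a)+t$ or of $S(a)+2t$, and the increments of a convex function are nondecreasing in the starting point.
So for $t\ge0$, the increment $\Lambda(t)-\Lambda(0)$ can only increase if we first raise $S(a)$ to $S(b)$.
Writing $T$ for $\Lambda$ started from this tie, we have
\begin{equation}
\cL^\star-\cL(S)\le\E[\Lambda(t)-\Lambda(0)]\le\E[T(t)-T(0)]\qquad(t\ge0).
\label{eq:tie}
\end{equation}

Put $x_k=S(k)-S(b)\le0$ and $\theta_k=\sigma(x_k)\le1/2$.
Up to a constant, $T(t)$ is the sum of the following terms, one for the pair $\{a,b\}$ and one for each $k\in\cR$:
\begin{equation}
\begin{array}{lll}
 & \text{term} & \text{slope at }t=0\\[2pt]
\text{pair }\{a,b\} & |D|\,f(-2tD) & -D\\
k\text{ with }u_k=0\quad & u_af(x_k-t)+u_bf(x_k+t) & -D\theta_k\\
k\text{ with }u_k=1 & (1-u_a)f(t-x_k)+(1-u_b)f(-t-x_k)\quad & -D(1-\theta_k).
\end{array}
\label{eq:terms}
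\end{equation}
Hence
\[
T'(0)=-DW,\qquad W=1+\sum_{k\in\cR}\big(\theta_k+(1-2\theta_k)u_k\big).
\]
Since $f''\le1/4$, we also have $T''\le1+(n-2)/2=n/2$.
By Taylor's theorem and Eq.~\eqref{eq:tie}, $\cL(S)-\cL^\star\ge t\,\E[DW]-nt^2/4$ for all $t\ge0$.
Taking $t=\frac2n\max\{0,\E[DW]\}$ gives
\begin{equation}
\E[DW]\le\sqrt{n\,(\cL(S)-\cL^\star)}.
\label{eq:upper}
\end{equation}

It remains to bound $\E[DW]$ from below.
Equal answers have equal utilities, so $\E|u_i-v_i|\le\varepsilon$ for every $i$.
For $k\in\cR$,
\begin{equation}
\E[Du_k]
\overset{\text{(a)}}{\ge}\E[Dv_k]-\varepsilon
\overset{\text{(b)}}{\ge}\E[D(v_k-\E v_k)]-\varepsilon
\overset{\text{(c)}}{\ge}-c_k-3\varepsilon.
\label{eq:replace}
\end{equation}
Here (a) uses $|D|\le1$, (b) uses $\E D\ge0$, and (c) replaces $D$ by $v_a-v_b$, which costs at most $2\varepsilon$ because $|v_k-\E v_k|\le1$.
Since $\theta_k\delta\ge0$ and $0\le1-2\theta_k\le1$, it follows that
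\[
\E[DW]\ge\delta-\sum_{k\in\cR}(c_k+3\varepsilon).
\]
Together with Eq.~\eqref{eq:upper}, this is the claim.
\end{proof}

\subsection{Sharp Training Term}
\label{app:sharp}

The proof above discards the nonnegative terms $\theta_k\delta$.
For steps $t\le\delta$, these terms can pay for the curvature that the combinations in $\cR$ contribute.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $t=\delta-\sum_{k\in\cR}(c_k+3\varepsilon)$.
We may assume $t>0$, and we have $t\le\delta$.
Fix $k\in\cR$ and define the nonrandom numbers
\[
\alpha=f(x_k)-f(x_k-t),\qquad \beta=f(x_k+t)-f(x_k),\qquad \gamma=\min\{\beta,t/2\}.
\]
Convexity gives $\alpha\le\beta$, and $x_k\le0$ gives $\alpha\le t/2$. Thus $0\le\alpha\le\gamma\le\beta$.
As $\sigma$ is increasing and $\sigma'\le\min\{\sigma,1/4\}$,
\[
\beta-\alpha=\int_{x_k}^{x_k+t}\big(\sigma(z)-\sigma(z-t)\big)\,dz\le t\min\{\beta,t/4\}\le t\gamma .
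\]

Let $\Delta_k$ be the increment from $0$ to $t$ of the term for $k$ in Eq.~\eqref{eq:terms}.
Using $f(z)=z+f(-z)$, we find
\[
\Delta_k=
\begin{cases}
u_b\beta-u_a\alpha,&u_k=0,\\
(1-u_a)(t-\alpha)-(1-u_b)(t-\beta),&u_k=1.
\end{cases}
\]
Replacing both $\alpha$ and $\beta$ by $\gamma$ lowers either expression by at most $\beta-\alpha\le t\gamma$.
So $\Delta_k\le t\gamma-D\big(\gamma+(t-2\gamma)u_k\big)$.
By Eq.~\eqref{eq:replace} and $0\le t-2\gamma\le t$,
\[
\E\Delta_k\le\gamma(t-\delta)+t(c_k+3\varepsilon)\le t(c_k+3\varepsilon).
\]
The term for the pair $\{a,b\}$ has second derivative at most $1$, so its increment is at most $-tD+t^2/2$.
Summing in Eq.~\eqref{eq:tie} gives
\[
\cL^\star-\cL(S)\le-t\delta+\frac{t^2}2+t\sum_{k\in\cR}(c_k+3\varepsilon)=-\frac{t^2}2,
\]
which proves the bound.

For sharpness, fix $\delta\in(0,1)$.
Let $\Pr(u_a=1)=(1+\delta)/2$, $u_b=1-u_a$, and $u_k=0$ for $k\in\cR$, and let replacement preserve every answer.
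Then $\varepsilon=0$ and every $c_k=0$.
Take $S(a)=0$, $S(b)=1/M$, and $S(k)=-M$ for $k\in\cR$.
CGD selects $b$, and $\cL(S)\to\log2$ as $M\to\infty$.
Keeping only the comparison between $a$ and $b$ shows that
\[
\cL^\star\ge\min_z\Big\{\frac{1+\delta}2f(-z)+\frac{1-\delta}2f(z)\Big\}=\log2-\frac{\delta^2}2+O(\delta^4),
\]
the minimum being the entropy of $u_a$.
A bound with $K$ in place of $2$ would give $\delta^2\le K(\delta^2/2+O(\delta^4))$.
Letting $\delta\to0$ forces $K\ge2$.
\end{proof}

\section{Discussions}

We do not claim that the covariance and replacement terms are optimal, and both can still grow with $n$.
As in \citet{meng2026}, $\cL^\star$ is an infimum over unrestricted scores, which a linear scoring function may not approach.
Their Theorem~1, on when replacement preserves an answer, follows directly from its definitions and is not needed here.

\end{document}
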